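# Lower bounds on the rank and the number of extremal points of a minimax approximation

Claude

*Autonomous unpublished manuscript*

Curtis and Powell (1966) proved that, if the error of a minimax approximation with $n$ parameters has $r$ extremal points, the matrix of parameter derivatives at these points has rank less than $r$. Here the rank is also bounded from below, for families that are twice continuously differentiable in their parameters. For polynomials in $d$ variables, if the approximation is unique and its error falls away at least quadratically from the extrema, then $r>n/(d+1)$, and $r>n/2$ when $d=2$. Under these conditions the least $r$ is found exactly for $d=2$, and for even degree when $d=3$. For every $d\ge3$ the constant $1/(d+1)$ is shown to be best possible, both for polynomials and for rational functions.

## 1. Introduction

Curtis and Powell (1966) asked what remains of Chebyshev's theorem when a minimax error has fewer than $n+1$ extremal points. They found that the rows of the derivative matrix $D$ must be dependent. The modern form of their condition is the existence of a multiplier (Meinardus and Schwedt, 1964; see Dolgopolik, 2020, and Goldsztejn, 2023), and it has been supplemented by second-order conditions (Kawasaki, 1988; Bonnans and Shapiro, 2000).

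In several variables these conditions say little about $r$. For polynomials of degree $k$ they allow $r=k+2$, although $n$ is of order $k^d$. Li and Liu (2026) obtain the sharp bound $kd+2$ for a minimal dependent set of points that spans $\mathbb R^d$. Roshchina, Sukhorukova and Ugon (2019) bound the dimension of the set of minimax polynomials from above, and ask which arrangements of extremal points are compatible with uniqueness.

It has long been known that two minimax polynomials agree in both value and gradient at a common interior extremum of their smooth errors (Collatz, 1956; Rivlin and Shapiro, 1960). This suggests that each point should count $d+1$ times. However, the dependence of the rows of $D$ forces the points into special position when $r\le n$, so the count need not be attainable. No earlier determination of the true number is known to the author.

For an example, let $T_{11}(x)(1-y^2)$ be approximated on $[-1,1]^2$ by polynomials of degree ten, where $T_{11}$ is the Chebyshev polynomial. Here $n=66$. Zero is a minimax approximation with only twelve extremal points, but $y^2p(x,y)$ is equally good for every $p$ of degree at most eight with $|p|\le1$. The count above suggests that 23 extremal points of this quadratic kind might give uniqueness. In fact 42 are needed, and 42 can suffice.

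Theorem 1 adds a lower bound to the rank condition of Curtis and Powell for general non-linear families. Its proof uses familiar second-order arguments. The principal results are Theorem 2, which strengthens the bound for polynomials, and Theorem 3, which shows which values of $r$ occur, with uniqueness, on open sets of smooth functions.

## 2. Notation

The function $f$ is approximated on $S\subset\mathbb R^d$ by $\phi(x,\lambda)$, $\lambda\in\mathbb R^n$. The maximum error $h(\lambda)$ takes its least value $h^*$ at $\lambda^*$. Put

$$e(x)=f(x)-\phi(x,\lambda^*),\qquad g(x)=h^*-|e(x)|.$$

The extremal points $\xi_1,\dots,\xi_r$ are the zeros of $g$, and $s_i$ is the sign of $e(\xi_i)$. A function has a *double zero* where it vanishes together with its gradient.

The first two derivatives of $\phi(x,\lambda^*+tv)$ at $t=0$ are written $\phi'_v(x)$ and $\phi''_v(x)$, and $D$ is defined by $(Dv)_i=\phi'_v(\xi_i)$. A *multiplier* is a vector $w$ with

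$$w^TD=0,\qquad s_iw_i\ge0,\qquad \sum s_iw_i=1.\tag{1}$$

Three further quantities enter Theorem 1.

- Let $N_i$ be the space of $v$ such that $\phi'_v=O(g)$ on $S$ near $\xi_i$. The *multiplicity* $\mu_i$ is one more than the codimension of $N_i$ in $\{v:\phi'_v(\xi_i)=0\}$.
- $\nu$ is the least codimension in $\ker D$ of a subspace on which $\sum w_i\phi''_v(\xi_i)\ge0$ for every multiplier. It is zero for linear families.
- $\kappa$ is the greatest dimension of a subspace in which every $v$ admits a $z$ with $h(\lambda^*+tv+t^2z)=h^*+o(t^2)$. It is zero if $h-h^*$ grows at least quadratically.

A *quotient family* has the form $p(x,\lambda)/q(x,\lambda)$, where $p$ and $q$ are continuous in $x$ and affine in $\lambda$, and $\lambda$ is restricted only by $q>0$ on $S$. For such a family

$$\phi(x,\lambda^*+v)-\phi(x,\lambda^*)=\frac{q(x,\lambda^*)}{q(x,\lambda^*+v)}\,\phi'_v(x).\tag{2}$$

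Its minimax parameters form a convex set, whose dimension is called $\delta$.

$P_j$ is the space of polynomials of total degree at most $j$, and $n_j$ is its dimension, with $n_j=0$ for $j<0$. Throughout, $m=\lfloor k/2\rfloor$. Rational functions of type $(k,l)$ have $p\in P_k$, $q\in P_l$ and $q(0)=1$, the origin being placed in the interior of $S$. Thus $n=n_k+n_l-1$, and $l=0$ gives the polynomials.

An integer $r$ is *persistent* for a family if there is a non-empty open set of functions $f$, each having a unique minimax approximation with exactly $r$ extremal points. Openness refers to the $C^2$ norm on a closed ball containing $S$.

## 3. The theorems

The lettered assumptions are set out in Section 4.

**Theorem 1.** *Let $r$ be finite and let $\phi$ be twice continuously differentiable in $\lambda$, as in (a) and (b). Then a multiplier exists, and*

$$n-\nu-\kappa-\sum_{i=1}^r(\mu_i-1)\ \le\ \operatorname{rank}D\ <\ r.\tag{3}$$

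*For a quotient family, $\nu+\kappa$ may be replaced by $\delta$. If the quadratic condition (c) also holds, then $\mu_i\le d+1$, so a quotient family satisfies $(d+1)r\ge n+1-\delta$.*

**Theorem 2.** *Let the family be $P_k$, and assume (a) and (c).*

*(i) $n-\delta\le(d+1)\operatorname{rank}D$. If $j\ge0$ and $\delta<n_{k-2j}$, each sign occurs at least $n_j$ times among the $s_i$.*

*(ii) If $d=2$, then $n-\delta<2\operatorname{rank}D$. More precisely, for $1\le b\le m+1$,*

$$\delta<n_{k+2-2b}\quad\text{implies}\quad \operatorname{rank}D\ge b(k+3-b)-1.\tag{4}$$

*If $S$ has an interior point, then for each such $b$ some smooth $f$ satisfying (c) has $r=b(k+3-b)$ and $\delta=n_{k-2b}$.*

**Theorem 3.** *Let $S$ be compact and have an interior point.*

*(i) For $P_k$ with $d=2$, the persistent values are exactly those with $(m+1)(k+2-m)\le r\le n+1$.*

*(ii) For $P_{2m}$ with $d=3$, they are exactly those with $2\binom{m+3}{3}\le r\le n+1$.*

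*(iii) For rational functions of type $(k,l)$, with $d\ge3$ and $K=\max(k,l)\ge2$, every persistent value lies between $(n+1)/(d+1)$ and $n+1$. There is a constant $C_d$ such that every integer with*

$$\frac n{d+1}+C_dK^{d-1}\log K\le r\le n+1$$

*is persistent.*

Since $n\ge K^d/d!$, the least persistent value in (iii) is asymptotic to $n/(d+1)$. The functions constructed in the proof satisfy (c), so for $d\ge3$ the factor $d+1$ in Theorems 1 and 2 cannot be reduced.

## 4. Assumptions used in the proofs

(a) $S$ is compact and $f$ is continuous. The minimizer $\lambda^*$ is interior to the range of the parameters, $h^*>0$, and $r$ is finite.

(b) $\phi$ and its first two derivatives with respect to $\lambda$ are jointly continuous for $x\in S$ and $\lambda$ near $\lambda^*$.

Quotient families always satisfy (b).

(c) Each $\phi'_v$ is a $C^2$ function on a neighbourhood in $\mathbb R^d$ of each $\xi_i$, and for some $c>0$

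$$g(x)\ge c\min_i|x-\xi_i|^2,\qquad x\in S.\tag{5}$$

Inequality (5) requires no smoothness of $f$. It holds when $S$ is finite, at corners of the error, and at smooth extrema with definite Hessian. Section 9 shows that, for a linear family, almost every $f$ has a minimax approximation satisfying it.

## 5. Proof of Theorem 1

If (1) has no solution, Gordan's theorem gives $v$ with $s_i\phi'_v(\xi_i)>0$ for all $i$. As in Curtis and Powell's proof, a short step along $v$ reduces the error near the extremal points and leaves it below $h^*$ elsewhere. This is impossible, so a multiplier exists and $\operatorname{rank}D<r$.

The space $N=\bigcap N_i$ lies in $\ker D$, and

$$\dim N\ge n-\operatorname{rank}D-\sum(\mu_i-1).\tag{6}$$

It has a subspace of codimension at most $\nu$ on which $\sum w_i\phi''_v(\xi_i)\ge0$ for all multipliers. For $v$ in this subspace, linear programming duality gives

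$$\max_z\min_i s_i\{\phi'_z(\xi_i)+\tfrac12\phi''_v(\xi_i)\}=\min_w\tfrac12\sum w_i\phi''_v(\xi_i)\ge0.$$

Let $z$ attain the maximum. Near $\xi_i$, the modulus of the error at $\lambda^*+tv+t^2z$ is, uniformly in $x$,

$$h^*-g-ts_i\phi'_v-t^2s_i(\phi'_z+\tfrac12\phi''_v)+o(t^2).$$

Given $\epsilon>0$, choose neighbourhoods of the $\xi_i$ on which $|\phi'_v|\le Cg$ and $s_i(\phi'_z+\frac12\phi''_v)\ge-\epsilon$. For small $|t|$ the error is at most $h^*+2\epsilon t^2$ on these neighbourhoods, and is less than $h^*$ elsewhere. Hence $h(\lambda^*+tv+t^2z)=h^*+o(t^2)$. Therefore $\kappa\ge\dim N-\nu$, and (3) follows from (6).

For a quotient family and $v\in N$, compactness gives $|\phi'_v|\le Cg$ throughout $S$. By (2), $\lambda^*+tv$ is then minimax for small $|t|$, so $\delta\ge\dim N$. Under (c), a double zero of $\phi'_v$ at $\xi_i$ implies $v\in N_i$, so $\mu_i\le d+1$. This proves the theorem.

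Two converse remarks on quotient families will be needed. First, any $\lambda^*$ that has a multiplier is minimax, because by (2) a better $\lambda^*+v$ would make every $s_i\phi'_v(\xi_i)$ positive. Secondly, suppose that the data are differentiable, the $\xi_i$ are interior to $S$, and no $w_i$ is zero. If $\lambda^*+v$ is also minimax, (1) and (2) force $\phi'_v(\xi_i)=0$. Both errors then have an extremum at $\xi_i$, so

$$\phi'_v\text{ has a double zero at every }\xi_i.\tag{7}$$

## 6. Proof of Theorem 2

Let $E$ be a finite set whose points carry signs $s(\xi)$. Let $H_E(j)$ be the dimension of the restriction of $P_j$ to $E$, and call $E$ *dependent in degree $j$* if $H_E(j)<|E|$. In that case $H_E(j+1)>H_E(j)$, since otherwise the restriction of $P_j$ would be closed under multiplication by all polynomials.

Let $C_k(E)$ be the set of $u\in P_k$ such that, at each $\xi\in E$, either $s(\xi)u(\xi)>0$ or $u$ has a double zero. Its dimension means that of its span. If $E$ is the extremal set and $u\in C_k(E)$, then (5) shows that $\phi(x,\lambda^*)+tu$ is minimax for small $t>0$. Hence

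$$\operatorname{rank}D=H_E(k),\qquad \delta\ge\dim C_k(E).\tag{8}$$

Since $u$ and its $d$ derivatives all belong to $P_k$, double zeros on $E$ impose at most $(d+1)H_E(k)$ conditions. This gives the first part of (i).

The second part uses the squaring argument familiar from cubature (Stroud, 1971). If, say, fewer than $n_j$ signs are negative, a non-zero $\psi\in P_j$ vanishes at the corresponding points. Then $\psi^2u\in C_k(E)$ for every $u\in P_{k-2j}$ that is positive on $E$, so $\delta\ge n_{k-2j}$.

Now let $d=2$. Let $E_0$ be a minimal dependent set in degree $k$, and let $\psi$ be a non-zero polynomial of least degree $a$ vanishing on it. It will be shown that

$$|E_0|\ge b(k+3-b),\qquad 1\le b\le\min(a,m+1).\tag{9}$$

Estimates of this kind are known (Ellia and Peskine, 1990), but a short proof is available. The right side increases with $b$, so only the largest $b$ need be treated.

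The dependence on $E_0$ has non-zero weights $w_i$. The restrictions of $P_j$ and $P_{k-j}$ are orthogonal for the non-singular form $\sum w_iu(\xi_i)u'(\xi_i)$, whence

$$|E_0|\ge H_{E_0}(j)+H_{E_0}(k-j).\tag{10}$$

If $a\ge m+2$, this gives $|E_0|\ge n_m+n_{k-m}\ge(m+1)(k+2-m)$.

If $a\le m+1$, let a non-zero $u\in P_{k+1-a}$ vanish on $E_0$, and suppose that $G=\gcd(u,\psi)$ has degree $t<a$. The points of $E_0$ where $G\ne0$ form a non-empty set. It is dependent in degree $k-t$, with weights $w_iG(\xi_i)$, and the coprime polynomials $u/G$ and $\psi/G$ vanish on it. However, the common zeros of coprime plane polynomials of degrees $\alpha,\beta$ are independent in every degree from $\alpha+\beta-2$ upwards (see Eisenbud, Green and Harris, 1996). Here $\alpha+\beta-2\le k-1-2t$, which is a contradiction. So $\psi$ divides every such $u$, and (10) yields

$$|E_0|\ge n_{a-1}+n_{k+1-a}-n_{k+1-2a}=a(k+3-a).$$

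This proves (9).

The following assertion is now proved by induction on $b\ge1$, for all $k$ and all signed sets $E$:

*If $\dim C_k(E)<n_{k+2-2b}$, then $E$ is dependent in degree $k$ and $H_E(k)\ge b(k+3-b)-1$.*

The hypothesis implies $b\le m+1$. If $E$ were independent, its signs could be interpolated and $C_k(E)$ would have dimension $n_k$. So $E$ contains a minimal dependent set $E_0$. Define $\psi$ and $a$ as above. If $a\ge b$, the assertion follows from (9).

Otherwise let $E'$ be the part of $E$ where $\psi\ne0$. Since $\psi^2C_{k-2a}(E')\subset C_k(E)$, the inductive hypothesis applies to $E'$, $k-2a$ and $b-a$. In particular $E'$ is dependent in degree $k-2a$, so

$$H_{E'}(k-a)\ge H_{E'}(k-2a)+1\ge(b-a)(k+3-a-b).$$

The polynomials $\psi P_{k-a}$ vanish on $E_0$, and therefore

$$H_E(k)\ge H_{E_0}(k)+H_{E'}(k-a)\ge a(k+3-a)-1+(b-a)(k+3-a-b).$$

The right side equals $b(k+3-b)-1$. This completes the induction, and (8) gives (4).

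All minimax polynomials agree wherever a multiplier is non-zero, so $\delta<n$. For the largest $b$ with $\delta<n_{k+2-2b}$,

$$n-\delta\le n_k-n_{k-2b}=b(2k+3-2b)<2\{b(k+3-b)-1\}\le2\operatorname{rank}D.$$

For equality take a rectangular grid, one of the extremal signatures of Shapiro (1967). Let $X(x)$ and $Y(y)$ have degrees $b$ and $k+3-b$, with simple real zeros, and let the grid $X=Y=0$ lie inside $S$. The product of the two divided differences annihilates $P_k$ and has non-zero weights $w_i$. Choose a smooth $f$ equal to $\operatorname{sign}w_i$ on the grid, with definite Hessians there and $|f|<1$ elsewhere. Then zero is minimax, and by (7) and (8), $\delta$ is the dimension of the space of $u\in P_k$ with double zeros on the grid.

Write such a $u$ as $\sum X^iY^jR_{ij}$, where $R_{ij}$ has degree less than $b$ in $x$ and less than $k+3-b$ in $y$. No term has degree above $k$. The double zeros give $R_{00}=R_{10}=R_{01}=0$, while $XY$ and $Y^2$ have degrees above $k$. The space is therefore $X^2P_{k-2b}$, and $\delta=n_{k-2b}$.

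## 7. Proof of Theorem 3

*Necessity.* Let $f$ belong to an open set on which $r$ persists. By Carathéodory's theorem some multiplier is supported on a set $E_0$ of at most $n+1$ points. Choose a polynomial $\sigma$ with $\sigma(\xi_i)=s_i$ for all $i$, and subtract $\epsilon\sigma\prod_{\xi\in E_0}|x-\xi|^2$ from $f$. For small $\epsilon>0$ the same approximation is minimax, its extremal set is $E_0$, and (5) holds. Thus $r=|E_0|\le n+1$, and Theorems 1 and 2 with $\delta=0$ give the lower bounds.

*Regular relations.* Let $V$ be a finite-dimensional space of analytic functions on a connected open set, and let $\varepsilon_x\in V^*$ denote evaluation at $x$. A set *determines* $V$ if no non-zero member has double zeros throughout it. A *regular relation* is a zero of

$$\Phi(w,\xi)=\sum_{i=1}^rw_i\varepsilon_{\xi_i}$$

whose weights are non-zero and whose points are distinct and determine $V$. The last condition says that the derivative of $\Phi$ is onto. The *excess* of the relation is $r-\dim\operatorname{span}\{\varepsilon_{\xi_i}\}$.

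For the rational family, choose $\lambda^*$ with $p=x_1^k$ and $q=1$. Then $V=\{\phi'_v\}$ is spanned by $n$ distinct monomials: those of $P_k$, and $x_1^k$ times the non-constant monomials of $P_l$. This space is invariant under dilation, so any regular relation can be moved inside $S$.

*A regular relation of excess one makes $r$ persistent.* Normalize $\sum|w_i|=1$ and put $s_i=\operatorname{sign}w_i$. Let $f=x_1^k+e$, where $e$ is smooth, $e(\xi_i)=s_i$, the matrices $s_i\nabla^2e(\xi_i)$ are negative definite, and $|e|<1$ elsewhere. Consider the usual equations for $(\lambda,h,w,\xi)$ (compare Hettich and Zencke, 1982):

$$\begin{gathered}f(\xi_i)-\phi(\xi_i,\lambda)=s_ih,\qquad \nabla f(\xi_i)=\nabla_x\phi(\xi_i,\lambda),\\ \sum w_i\nabla_\lambda\phi(\xi_i,\lambda)=0,\qquad\sum s_iw_i=1.\end{gathered}\tag{11}$$

Let $(v,\dot h,\dot w,y)$ be a null vector of their Jacobian. The first equations give $-\phi'_v(\xi_i)=s_i\dot h$. Summation with the weights shows that $\dot h=0$, so $\phi'_v(\xi_i)=0$, and then $\phi''_v(\xi_i)=0$ by (2). The second equations give $\nabla\phi'_v(\xi_i)=\nabla^2e(\xi_i)y_i$. The scalar product of the linearized third equation with $v$ is now

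$$\sum w_i\,y_i^T\nabla^2e(\xi_i)\,y_i=0.$$

Hence $y=0$. Regularity gives $v=0$, and excess one, with the last equation, gives $\dot w=0$.

The Jacobian is thus non-singular, and (11) has a nearby solution for every function close to $f$ in $C^2$. Its $r$ points are the only extremal points, they satisfy (5), and they still determine the space of derivatives. By the remarks ending Section 5, the approximation is minimax and unique.

If $r\le n$, choose $\eta$ with $\varepsilon_\eta$ outside the span of the $\varepsilon_{\xi_i}$, and solve $\Phi+t\varepsilon_\eta=0$ for a small $t\ne0$. This gives a regular relation of excess one with $r+1$ points. So all values from $r$ to $n+1$ are persistent.

*Parts (i) and (ii).* The grid of Section 6 with $b=m+1$ is a regular relation, and (4) shows that its excess is one. This proves (i).

In (ii) the case $m=0$ is immediate. For $m\ge1$, take the cyclic polytope of dimension $2m+1$ with $2m+4$ vertices. The face ring of its boundary is Gorenstein of codimension three, with $h$-vector $h_i=h_{2m+1-i}=\binom{i+2}2$, $0\le i\le m$ (Bruns and Herzog, 1998, Chapter 5). Its variety is a union of real coordinate subspaces. Cutting by $2m$ general real linear forms therefore gives $2n_m$ distinct real points in projective three-space, whose ideal $\mathfrak a$ is Gorenstein with the same $h$-vector.

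It follows that $\mathfrak a$ contains no non-zero form of degree at most $m$, and that the points have exactly one dependence in degree $2m$. Its weights are all non-zero, because Gorenstein sets of points have the Cayley–Bacharach property (Davis, Geramita and Orecchia, 1985). For a reduced Gorenstein ideal of codimension three, $\mathfrak a/\mathfrak a^2$ is Cohen–Macaulay (Herzog, 1978). Hence $\mathfrak a^2$ is saturated, and contains every form with double zeros at the points. Such a form, if non-zero, has degree at least $2m+2$. In an affine chart containing the points, this is a regular relation of excess one for $P_{2m}$, which proves (ii).

Part (iii) takes four further steps.

*Joining relations.* For a finite $A\subset\mathbb Z^d$, let $V_A$ be the span of the monomials $x^a$, $a\in A$, on the positive orthant. Suppose that an affine function $\ell(a)=z\cdot a+\beta$ splits $A$ into non-empty parts $A_1$ and $A_2$, on which it is negative and positive respectively. If $V_{A_1}$ and $V_{A_2}$ have regular relations with $r_1$ and $r_2$ points, then $V_A$ has one with $r_1+r_2$ points. The same holds for determining sets. The degeneration that proves this is that of Viro's patchworking, and was applied to double points by Draisma (2008).

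Multiply the $j$th coordinates of the second set of points by $\tau^{z_j}$, and its weights by $\tau^\beta$. The value of $\Phi$ on $x^a$ becomes

$$\Phi_1(x^a)+\tau^{\ell(a)}\Phi_2(x^a),$$

where $\Phi_1$ and $\Phi_2$ belong to the unscaled sets. Divide by $\tau^{\ell(a)}$ when $a\in A_2$. As $\tau\to\infty$, the resulting map converges locally in $C^1$ to $(\Phi_1|V_{A_1},\Phi_2|V_{A_2})$, whose derivative is onto. For large $\tau$ its derivative is therefore onto, and it has a zero near the given zero of the limit. The two sets of points are then disjoint. For determining sets, use arbitrary non-zero weights and only the statement about the derivative.

*A relation for a box.* Put

$$B=\prod_{j=4}^d\{0,1,\dots,j\},\qquad L=\frac{4|B|}{d+1},$$

where $B$ is a single point if $d=3$. Let $U\subset\mathbb Z^3$ consist of four affinely independent points. It is shown first that $L$ points can determine $V_{U\times B}$.

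If $U'\subset\mathbb Z^{j-1}$ consists of $j$ affinely independent points, then $U'\times\{0,\dots,j\}$ consists of $j$ columns, which a hyperplane can cut at arbitrary heights. At the $i$th of $j$ steps, cut off the two lowest remaining points of column $i$ and the lowest remaining point of each other column. This divides the set into $j$ affinely independent sets of $j+1$ points.

Doing this for $j=4,\dots,d$ divides $U\times B$, by successive hyperplanes, into $L$ affinely independent sets of $d+1$ points. The space belonging to each is determined by one point, because the vectors $(1,a)$ are independent. Joining gives the required $L$ points. Consequently the square determinant formed from the values of $x^a$ and $a_jx^a$ ($a\in U\times B$, $1\le j\le d$) at $L$ points is a non-zero Laurent polynomial in their coordinates. Call it $\Delta_U$.

Now let $A=\{0,\dots,2M-2\}^3\times B$. For $j=1,2,3$, substitute $x_j=\tan(\theta_j/2)$ and multiply by $\cos^{2M-2}(\theta_j/2)$. The members of $V_A$ become trigonometric polynomials in $\theta$, with frequencies $|a_j|<M$, which remain polynomials in $x'=(x_4,\dots,x_d)$. As in the construction of lattice cubature rules, define

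$$\Lambda=\{Mb:b\in\mathbb Z^3,\ b_1+b_2+b_3\text{ even}\},$$

$$\Gamma=\{\gamma\in(\mathbb R/2\pi\mathbb Z)^3:e^{ia\cdot\gamma}=1\text{ for all }a\in\Lambda\}.$$

The group $\Gamma$ has $2M^3$ elements, and $e^{iM\gamma_1}=\pm1$ on it. No frequency $a$ has $a+(M,0,0)\in\Lambda$. Hence, for every base point $(\theta,x')$ and every $u$ in the space,

$$\sum_{\gamma\in\Gamma}e^{iM\gamma_1}u(\theta+\gamma,x')=0.\tag{12}$$

Add the relations (12) for $L$ base points, and suppose that $u$ has double zeros at all their points. Split $u$ according to the classes of its frequencies modulo $\Lambda$. The parts transform by different characters of $\Gamma$, so each has double zeros at the base points.

Each class meets $[-M,M)^3$ in four alternate vertices of a cube, and these form an affinely independent set $U$. The corresponding part of $u$ is therefore zero, provided that $\Delta_U\ne0$ at the base points, written as $(e^{i\theta_1},e^{i\theta_2},e^{i\theta_3},x')$. A non-zero Laurent polynomial cannot vanish on an open subset of a product of unit circles and real lines. General base points therefore meet this requirement for every class. They also give disjoint cosets and avoid $\theta_j=\pi$.

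A translation, which preserves $V_A$, moves the resulting real points into the positive orthant. Thus $V_A$ has a regular relation with $2M^3L$ points. A regular relation serves for every subspace, and a shift of the exponents can be absorbed in the weights. Taking $M=\lceil(s+1)/2\rceil$, any translate of $\{1,\dots,s\}^3\times B$ has a regular relation whose number of points is at most

$$\frac{(s+2)^3|B|}{d+1}.\tag{13}$$

*Covering the exponents.* Tile the non-negative exponents of $x'$ by translates $\beta+B$. Over each tile with $|\beta|\le k$, take the set

$$\{a\in\mathbb Z^3:a_j\ge0,\ a_1+a_2+a_3\le k-|\beta|\},$$

where $|\beta|$ is the sum of the coordinates. The union of these products contains the exponents of $P_k$ and is contained in those of $P_{k+d^2}$. It therefore has $n_k+O(K^{d-1})$ elements.

Divide each three-dimensional set into its maximal dyadic cubes. A cube of side $s$ lies within $O(s)$ of the sloping face, so there are $O(K^2/s^2)$ of that side. For each, (13) exceeds $s^3|B|/(d+1)$ by $O(s^2)$. There are $O(\log K)$ sizes and $O(K^{d-3})$ tiles, and all the pieces arise from successive hyperplane cuts. Joining gives a regular relation for $P_k$ with at most $n_k/(d+1)+O(K^{d-1}\log K)$ points.

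Any remaining exponents of $V$ lie beyond the hyperplane $|a|=k+\frac12$, in a translate of the exponents of $P_l$. One more join gives a regular relation for $V$ with

$$r\le\frac n{d+1}+O(K^{d-1}\log K).\tag{14}$$

If $J$ is its excess, regularity implies $n\le r-J+dr$, so $J=O(K^{d-1}\log K)$.

*Reducing the excess.* It remains to show that a regular relation with $r\le n$ and $J\ge2$ can be replaced by one with at most $r+1$ points and smaller excess.

It may be assumed that all nearby relations have excess $J$, since otherwise there is nothing to prove. The space $I$ of members of $V$ vanishing at all the points then varies continuously, and $\dim I=n-r+J\ge2$.

Call $\xi_i$ *idle* if every member of $I$ has a double zero there. The derivative of $\Phi$ remains onto when the idle points are held fixed. By the implicit function theorem they may therefore be moved to arbitrary nearby positions, and a small move creates no new idle points. As there are at most $n$ of them, their evaluations may be assumed independent.

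Let $w'$ be a second dependence, not proportional to $w$. For $y=(y_1,\dots,y_r)\in(\mathbb R^d)^r$, define functionals on $I$ by

$$(Ty)(u)=\sum w_i\,y_i\cdot\nabla u(\xi_i),\qquad (T'y)(u)=\sum w'_i\,y_i\cdot\nabla u(\xi_i).$$

Regularity shows that $T$ maps onto $I^*$. Also $T'\ne\alpha T$ for every $\alpha$, because otherwise $w'-\alpha w$ would be a dependence among idle points.

There exist $\eta$ and $y$ such that, on $I$,

$$Ty=-\varepsilon_\eta\ne0,\qquad T'y\text{ is not a multiple of }\varepsilon_\eta.\tag{15}$$

For if not, $T'$ would map $T^{-1}(\mathbb R\varepsilon_\eta)$ into $\mathbb R\varepsilon_\eta$ whenever $\varepsilon_\eta\ne0$. These functionals span $I^*$, whose dimension is at least two, so $T'$ would vanish on $\ker T$. Then $T'=QT$ for an operator $Q$ having every non-zero $\varepsilon_\eta$ as an eigenvector. One of its finitely many eigenspaces would contain $\varepsilon_\eta$ for an open set of $\eta$, and hence, by analyticity, for all $\eta$. So $Q$ would be scalar, which has been excluded.

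By (15), the functional $u\mapsto\sum w_iy_i\cdot\nabla u(\xi_i)+u(\eta)$ on $V$ is a combination of the $\varepsilon_{\xi_i}$. There is therefore a smooth curve through the given relation with

$$\Phi(w(t),\xi(t))+t\varepsilon_\eta=0,\qquad \xi_i'(0)=y_i.$$

For small $t\ne0$ this is a regular relation with $r+1$ points. Let $R(t)$ be its evaluation matrix, so that $R(0)$ has rank $r-J+1$. Choose $u\in I$ with $u(\eta)=0$ and $(T'y)(u)\ne0$. If the rank were unchanged along a sequence $t\to0$, there would be null vectors $u_t\to u$ of $R(t)$, and

$$0=(w',0)^T\,\frac{R(t)-R(0)}t\,u_t\longrightarrow(T'y)(u)\ne0.$$

Hence the rank rises, and the excess is at most $J-1$.

For large $K$, (14) gives $r+J\le n$. At most $J-1$ repetitions therefore produce excess one while preserving (14). For the remaining values of $K$, enlarge $C_d$ until the stated range is empty. This proves (iii).

## 8. An application of the theorems

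Curtis and Powell approximate $x^2$ by $\lambda_1x+\lambda_2e^x$ on $[0,2]$, and find just two extremal points, $0.4064$ and $2$. The function belonging to the null vector of $D$ has a simple zero at each, while $g$ has a double zero at the first and a simple zero at the second. Thus $\mu_1+\mu_2=2+1=n+1$, and the lower bound of Theorem 1 is attained.

For polynomials of degree ten on a square, Theorem 2 gives the following least values of $r$ under (c). Each is attained at the lower end of its range of $\delta$.

| $\delta$ | 45–65 | 28–44 | 15–27 | 6–14 | 1–5 | 0 |
|---|---|---|---|---|---|---|
| least $r$ | 12 | 22 | 30 | 36 | 40 | 42 |

The 45-dimensional family in Section 1 is therefore forced by the number of extremal points alone. For the same degree in three variables, the rank condition of Curtis and Powell allows $r=12$, whereas the least persistent value is 112.

## 9. Extensions to the theorems

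Inequality (5) cannot simply be omitted from Theorem 2. Let $f$ alternate between $\pm1$ at $k+2$ interior points $(x_i,0)$, with $1-|f|$ positive elsewhere and vanishing to infinite order at these points. Zero is minimax. Suppose that $y^ju(x,y)$ is also minimax, where $u(x,0)\not\equiv0$. Restriction to the arcs $(x_i+t,t^{k+1})$ shows that $s_iu(x_i+t,0)>0$ for small $t>0$. This requires $k+1$ changes of sign, which is impossible, so the approximation is unique.

Such functions are exceptional in the following sense. *Let $S$ be compact, and let the continuous function $f_0$ be at distance $h_0>0$ from an $n$-dimensional linear family of continuous functions. For all large $M$, and almost every $p\in P_M$ with $\|p\|<h_0/4$, the function $f=f_0+p$ has a minimax approximation satisfying (5) with $r\le n+1$. Its extremal points are extremal, with the same signs, for every other minimax approximation.* For these $f$, the inequalities of Theorem 2 hold for every minimax polynomial without assumption (c).

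To prove this, let $F(p)$ be the distance of $f_0+p$ from the family, which is a convex function on $P_M$. Drusvyatskiy and Lewis (2011) show that, after almost every linear perturbation, a proper convex function has at most one minimizer, at which zero is in the relative interior of the subdifferential. Apply this to the conjugate of $F$. For almost every $p$, it shows that $F$ has a single subgradient, and that $p$ is relatively interior to the set $Z$ of points sharing that subgradient.

Take such a $p$, a minimax error $e$, and a multiplier with support $E_0$ of at most $n+1$ points. The multiplier exists by Kirchberger's criterion (see Goldsztejn, 2023). Then $Z$ is the set of $p'$ giving equality in

$$F(p')\ge\sum w_i(f_0+p')(\xi_i).$$

The possible functions $e-p$ lie in a fixed compact subset of $C(S)$. So there is a polynomial $\sigma$, of degree bounded independently of $M$ and $p$, with $\|e-\sigma\|<h_0/2$. It has the sign of $e$ on the compact set $W=\{|e|\ge h_0/2\}$, and $h^*>3h_0/4$.

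For large $M$, the polynomial $\psi=\sigma\prod_{\xi\in E_0}|x-\xi|^2$ belongs to $P_M$. For small $t>0$, $\|e-t\psi\|\le h^*$, so $p-t\psi\in Z$. Since $p$ is relatively interior, $p+\tau\psi\in Z$ for some $\tau>0$. Thus some error $e'$ of $f$ has $\|e'+\tau\psi\|=h^*$.

The error $e_\theta=(1-\theta)e+\theta e'$ satisfies $\|e_\theta+\theta\tau\psi\|\le h^*$. For small $\theta>0$ it follows that $|e_\theta|\le h^*-\theta\tau|\psi|$ on $W$, while elsewhere $|e_\theta|$ is bounded by a constant less than $h^*$. This is (5), with extremal set $E_0$. Finally, the multiplier forces every minimax error to equal $s_ih^*$ on $E_0$.

The correction $\nu$ in Theorem 1 cannot be omitted either. On $[-\frac12,\frac12]$, the unique minimax approximation to $1-x^2$ by $\sum_{j=1}^n\lambda_jx^{j+1}-|\lambda|^2$ is given by $\lambda=0$. Here $r=\mu_1=1$, $\kappa=0$ and $\nu=n$.

## 10. Conclusion

The condition of Curtis and Powell can show that a proposed approximation is not minimax. The lower bounds obtained here provide a second test. Under (c), a polynomial or rational approximation with too few extremal points is either not minimax, or belongs to a set of minimax approximations whose dimension can be bounded from below by counting.

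For polynomials of large degree in $d=1,2,3,4,5,\dots$ variables, the least persistent number of extremal points is asymptotically the fraction $1,\frac12,\frac14,\frac15,\frac16,\dots$ of $n$, the first value being Chebyshev's. The exact number has not been found for odd degree when $d=3$, or for $d\ge4$. The best constant for rational functions of two variables also remains undetermined.
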